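# Latent Variable Perceptron Mistake Bound from a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the mistake bound $2T^2M^2/\delta^2$ of Sun, Matsuzaki, Okanohara and Tsujii for the latent variable perceptron. The setting is theirs: data separable with margin $\delta$, nonnegative features such as indicator counts, and zero or sufficiently small initial weights. The original proof combines a separability theorem with a lower and an upper estimate for the norm of the weights. We replace these by one three-line computation, which applies Ridgway's squared-distance potential block by block. The same computation gives a bound for arbitrary initial weights.

## 1 Introduction

A sequence model can capture hidden structure by splitting each class label into several latent variables. Sun et al. [2009] introduced a perceptron-style algorithm for training such models (latent perceptron below). Their main theorem says that, on data separable with margin $\delta$ before the splitting, it makes at most $2T^2M^2/\delta^2$ mistakes. Here $M$ bounds the norms of the original feature vectors, which are nonnegative, $T$ measures the amount of splitting, and training starts at or sufficiently near zero.

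However, the proof takes several stages. It first establishes a margin in the latent feature space. Following Novikoff [1962] and Collins [2002], it then estimates the norm of the weights from below and from above, and compares the two. Both estimates are written for zero initial weights, although the algorithm starts from a small random vector.

On the other hand, the ordinary perceptron has a proof with only one estimate: each mistake brings the weights closer to a suitable multiple of the separator. This argument is due to Ridgway [1962]. It is presented by Block and Levin [1970], and was recently extended to convex inequalities by Bauschke and Tung [2026].

In this paper we use Ridgway's potential to prove the latent bound directly from the original margin and the original feature norms. We bound the change of the potential by an expression that is *linear* in the latent features. A single summation over the latent copies of each feature then produces both $\delta$ and $M$. The proof needs no lemma, no latent margin, no estimate of the norm of the weights, and no Cauchy–Schwarz inequality.

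## 2 Problem Definition and Background

We use the model of Sun et al. [2009]. The training examples are $(\mathbf x_i,\mathbf y_i^*)$ for $i=1,\dots,d$, where $\mathbf x_i$ is an observation sequence and $\mathbf y_i^*$ is its correct label sequence. Each label $y$ owns a finite nonempty set $H_y$ of latent variables, and these sets are disjoint. A latent sequence $\mathbf h$ therefore determines a label sequence $\mathrm{Proj}(\mathbf h)$.

An original feature $f_j(\mathbf y,\mathbf x)$, for $j=1,\dots,n$, counts the occurrences of a pattern of labels in a given context. In the latent model it is replaced by a *block* of $m_j$ copies $f_{jl}(\mathbf h,\mathbf x)$, one for each pattern of latent variables that projects to this label pattern. Each occurrence is counted by exactly one copy, so

$$
f_{jl}(\mathbf h,\mathbf x)\ge 0,\qquad \sum_{l=1}^{m_j} f_{jl}(\mathbf h,\mathbf x)=f_j(\mathrm{Proj}(\mathbf h),\mathbf x). \tag{1}
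$$

We assume (1) throughout and use nothing else about the features.

We write $\mathbf f(\mathbf y,\mathbf x)$ and $\mathbf f(\mathbf h,\mathbf x)$ for the original and latent feature vectors, and $\|\cdot\|$ for the 2-norm. Let $M=\max_{i,\mathbf y}\|\mathbf f(\mathbf y,\mathbf x_i)\|$, where $\mathbf y$ ranges over all label sequences for $\mathbf x_i$. We leave aside the trivial case $M=0$, in which every feature vanishes.

## 3 Latent Variable Perceptron

### 3.1 Learning Model Parameters

The algorithm maintains weights $\Theta=(\theta_{jl})$, with initial value $\Theta^1$. Given an example $(\mathbf x,\mathbf y^*)$, it finds a latent sequence $\mathbf h$ of highest score $\Theta\cdot\mathbf f(\mathbf h,\mathbf x)$ and predicts $\mathbf y=\mathrm{Proj}(\mathbf h)$. A *mistake* occurs if $\mathbf y\ne\mathbf y^*$. In that case it finds the best-scoring $\mathbf h^*$ with $\mathrm{Proj}(\mathbf h^*)=\mathbf y^*$, and sets

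$$
\Theta\leftarrow\Theta+\mathbf f(\mathbf h^*,\mathbf x)-\mathbf f(\mathbf h,\mathbf x). \tag{2}
$$

Otherwise the weights are unchanged. However ties are broken, the weights just before an update satisfy

$$
\Theta\cdot\mathbf f(\mathbf h^*,\mathbf x)\le\Theta\cdot\mathbf f(\mathbf h,\mathbf x). \tag{3}
$$

As in Huang et al. [2012], this is the only property of the decoder that the mistake bounds need.

**A Modified Estimation Method.** In their experiments Sun et al. make repeated passes over the data, with restarts of some period $p\ge2$. At the beginning of passes $p,2p,\dots$, the weights are replaced by the average of the weight vectors obtained after all previous steps. Only Theorem 4 concerns this variant.

### 3.2 Convergence Analysis

Theorems 1–3 correspond to those of Sun et al. with the same numbers. Theorem 2 is the main one, and its proof uses none of the others.

**Definition 1.** The examples are *separable with margin $\delta>0$* by a unit vector $\mathbf U=(\alpha_1,\dots,\alpha_n)$ if

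$$
\mathbf U\cdot[\mathbf f(\mathbf y_i^*,\mathbf x_i)-\mathbf f(\mathbf y,\mathbf x_i)]\ge\delta\qquad\text{for all } i \text{ and all } \mathbf y\neq\mathbf y_i^*.
$$

In this case we put $T=(\sum_j m_j\alpha_j^2)^{1/2}$.

**Definition 2.** For a unit vector $\overline{\mathbf U}$ in the latent feature space, let

$$
g_i=\min_{\mathrm{Proj}(\mathbf h)=\mathbf y_i^*}\overline{\mathbf U}\cdot\mathbf f(\mathbf h,\mathbf x_i)-\max_{\mathrm{Proj}(\mathbf h)\ne\mathbf y_i^*}\overline{\mathbf U}\cdot\mathbf f(\mathbf h,\mathbf x_i).
$$

The examples are *latently separable with margin $\bar\delta>0$* if some $\overline{\mathbf U}$ has $g_i\ge\bar\delta$ for all $i$.

**Theorem 1.** *Examples that are separable with margin $\delta$ by $\mathbf U$ are latently separable with margin $\delta/T$.*

**Theorem 2.** *Suppose that the examples are separable with margin $\delta$ by $\mathbf U$, and are presented in any order, with any repetitions. From any initial weights $\Theta^1=(\theta^1_{jl})$, the latent perceptron satisfies*

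$$
\text{number of mistakes}\le\frac1{2M^2}\sum_{j,l}\Big(\theta^1_{jl}-\frac{2M^2}{\delta}\alpha_j\Big)^2. \tag{4}
$$

*In particular, if $\Theta^1=0$, or if $\|\Theta^1\|$ is sufficiently small in terms of $T$, $M$ and $\delta$, then*

$$
\text{number of mistakes}\le 2T^2M^2/\delta^2. \tag{5}
$$

The proofs are in the Appendix. For inseparable data we need a measure of the shortfall in margin.

**Definition 3.** For $\bar\delta>0$, let $D_{\overline{\mathbf U},\bar\delta}=\big(\sum_{i=1}^d\max\{0,\bar\delta-g_i\}^2\big)^{1/2}$.

**Theorem 3.** *Let the latent perceptron process any sequence of $d$ examples once, repeated examples being listed each time they occur. If $\Theta^1=0$, or if $\|\Theta^1\|$ is sufficiently small in terms of the sequence, then*

$$
\text{number of mistakes}\le\inf_{\overline{\mathbf U},\bar\delta}\ (\sqrt2M+D_{\overline{\mathbf U},\bar\delta})^2/\bar\delta^2. \tag{6}
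$$

The potential behind Theorem 2 is convex. It therefore also handles the restarts, which the theorems of Sun et al. [2009] do not cover.

**Theorem 4.** *Suppose that the examples are separable with a positive margin, and that ties are broken by a fixed rule depending only on the weights and the example. From any initial weights, the modified estimation method makes finitely many mistakes.*

These two theorems are also proved in the Appendix.

## 4 An Example on Synthetic Data

The bound (5) can be attained. Take two labels $+$ and $-$, with $|H_+|=1$ and $|H_-|=m$. There are $m$ examples, each consisting of a different single token $x_i$ with correct label $+$. The features are "the token is $x_i$ and the label is $+$", for $i=1,\dots,m$, and "the label is $-$". Only the last feature is split. For $\mathbf U=(1,\dots,1,-1)/\sqrt{m+1}$ we have

$$
M=1,\qquad \delta^2=\frac4{m+1},\qquad T^2=\frac{2m}{m+1},\qquad \frac{2T^2M^2}{\delta^2}=m.
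$$

Give each copy of the last feature an arbitrarily small initial weight $\varepsilon>0$, and set the other weights to zero. When $x_i$ arrives in the first pass, the correct label has score $0$, while some copy of the last feature still has weight $\varepsilon$. All $m$ examples are therefore misclassified. So the constant 2 cannot be lowered, and the factor $T^2$ cannot be dropped.

## 5 Comparison with Earlier Proofs

Table 1 compares the two proofs of Theorem 2.

| Step | Sun et al. [2009] | This paper |
|---|---|---|
| Margin in the latent space | their Theorem 1, Eq. (15) | not needed |
| Lower bound on the weight norm | their Eq. (16), by Collins's induction and Cauchy–Schwarz | not needed |
| Expansion of a square | their Eqs. (17)–(18), with a second induction | Eqs. (7)–(8) |
| Comparison of two growth rates | final step | not needed |
| Initial weights treated | zero | arbitrary |

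*Table 1: The steps of the two proofs.*

One could also reduce Theorem 2 to the classical perceptron theorem. That route has three parts: a margin bound in the latent space, a norm bound for the latent updates, and a proof of the classical theorem, by Novikoff's method or Ridgway's. In our proof the work of the first two parts is done by one scalar inequality and one summation inside Ridgway's computation.

The contribution is this shortening, and the ingredients have earlier sources. The potential is Ridgway's. Repeating $\alpha_j$ across a block, and using nonnegativity to control the update, both come from Sun et al. When every $m_j=1$ our argument is Ridgway's, so we claim no simplification of the classical theorem. We know of no earlier proof of the latent bound shorter than that of Sun et al. [2009], but we have not examined the more detailed write-up cited there or the journal version [Sun et al., 2013].

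For Theorem 3, Sun et al. refer to Freund and Schapire [1999] and Collins [2002], who enlarge the feature space. We instead bound the sum of the shortfalls by their 2-norm, which is a known device (see, e.g., [Beygelzimer et al., 2017]). Convexity was applied to averages of perceptron weights, in a different averaging scheme, by McDonald et al. [2010].

## 6 Conclusions

For separable data and features satisfying (1), every mistake of the latent perceptron lowers one sum of squares by at least $2M^2$. This gives the bound of Sun et al. with its exact constant, both for zero initial weights and for the sufficiently small random ones that the algorithm uses.

## References

[Bauschke and Tung, 2026] H. H. Bauschke and Tran Thanh Tung. Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265, 2026.

[Beygelzimer et al., 2017] A. Beygelzimer, F. Orabona, and C. Zhang. Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. arXiv:1702.07958, 2017.

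[Block and Levin, 1970] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 26:229–235, 1970.

[Collins, 2002] M. Collins. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In *Proceedings of EMNLP*, 2002.

[Freund and Schapire, 1999] Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37:277–296, 1999.

[Huang et al., 2012] L. Huang, S. Fayong, and Y. Guo. Structured perceptron with inexact search. In *Proceedings of NAACL-HLT*, 2012.

[McDonald et al., 2010] R. McDonald, K. Hall, and G. Mann. Distributed training strategies for the structured perceptron. In *Proceedings of NAACL-HLT*, 2010.

[Novikoff, 1962] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

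[Ridgway, 1962] W. C. Ridgway. *An Adaptive Logic System with Generalizing Properties*. PhD thesis, Stanford University, 1962.

[Sun et al., 2009] X. Sun, T. Matsuzaki, D. Okanohara, and J. Tsujii. Latent variable perceptron algorithm for structured classification. In *Proceedings of IJCAI*, 2009.

[Sun et al., 2013] X. Sun, T. Matsuzaki, and W. Li. Latent structured perceptrons for large-scale learning with hidden information. *IEEE Transactions on Knowledge and Data Engineering*, 25, 2013.

## Appendix: Proof of Convergence

**Proof of Theorem 1.** The vector $\overline{\mathbf U}$ with coordinates $\overline U_{jl}=\alpha_j/T$ has norm 1. By (1), $\overline{\mathbf U}\cdot\mathbf f(\mathbf h,\mathbf x)=\mathbf U\cdot\mathbf f(\mathrm{Proj}(\mathbf h),\mathbf x)/T$, so every $g_i\ge\delta/T$. ∎

**Proof of Theorem 2.** Put $c=2M^2/\delta$ and

$$
\Phi(\Theta)=\sum_{j,l}(\theta_{jl}-c\alpha_j)^2.
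$$

At a mistake, let $a,b$ be the latent feature vectors of $\mathbf h^*,\mathbf h$, and let $A,B$ be the original feature vectors of $\mathbf y^*,\mathbf y$. By (1), $0\le a_{jl}\le A_j$ and $0\le b_{jl}\le B_j$, so

$$
(a_{jl}-b_{jl})^2\le A_ja_{jl}+B_jb_{jl}. \tag{7}
$$

Expanding the squares gives

$$
\begin{aligned}
\Phi(\Theta+a-b)-\Phi(\Theta)
&\le\sum_{j,l}\big[\,2(\theta_{jl}-c\alpha_j)(a_{jl}-b_{jl})+A_ja_{jl}+B_jb_{jl}\,\big]\\
&=2\,\Theta\cdot(a-b)-2c\,\mathbf U\cdot(A-B)+\|A\|^2+\|B\|^2\\
&\le 0-2c\delta+2M^2=-2M^2.
\end{aligned}\tag{8}
$$

The second line sums over $l$ using (1). The third uses (3), the margin, and the definition of $M$. Since $\Phi\ge0$, there are at most $\Phi(\Theta^1)/(2M^2)$ mistakes, which is (4).

At $\Theta^1=0$ this bound equals $K=c^2T^2/(2M^2)=2T^2M^2/\delta^2$. In general it is at most $\big(\sqrt K+\|\Theta^1\|/(\sqrt2M)\big)^2$, which is below $\lfloor K\rfloor+1$ for small $\|\Theta^1\|$. The number of mistakes is an integer, so (5) holds in that case too. ∎

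**Proof of Theorem 3.** Fix $\overline{\mathbf U}$ and $\bar\delta$, and write $D=D_{\overline{\mathbf U},\bar\delta}$ and $\varepsilon=\|\Theta^1\|$. Let $I$ be the set of steps with a mistake. We may assume $k=|I|\ge1$. Put $c=M\sqrt{2k}$.

Summing (7), which does not use separability, gives $\|a-b\|^2\le2M^2$. By (3), a mistake at step $i$ therefore changes $\|\Theta-c\overline{\mathbf U}\|^2$ by

$$
2(\Theta-c\overline{\mathbf U})\cdot(a-b)+\|a-b\|^2\le 2M^2-2cg_i.
$$

Summing over $I$ yields $0\le(c+\varepsilon)^2+c^2-2c\sum_{i\in I}g_i$. By Cauchy–Schwarz, $\sum_{i\in I}g_i\ge k\bar\delta-\sqrt kD$. Hence

$$
k\bar\delta-\sqrt kD\le c+\varepsilon+\frac{\varepsilon^2}{2c}\le\lambda c,\qquad\text{where }\lambda=\Big(1+\frac{\varepsilon}{\sqrt2M}\Big)^2.
$$

Dividing by $\sqrt k$, we get $\sqrt k\,\bar\delta\le\lambda(\sqrt2M+D)$. Thus $k\le\lambda^2K'$, where $K'$ is the infimum in (6). For $\varepsilon=0$ this is (6). For small $\varepsilon$ we have $\lambda^2K'<\lfloor K'\rfloor+1$, and (6) follows because $k$ is an integer. ∎

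**Proof of Theorem 4.** For $r\ge1$, call passes $rp,\dots,(r+1)p-1$ *stage $r$*. This stage starts from the average of the $t_r=(rp-1)d$ earlier weight vectors. Let $P_r\ge0$ be the average of $\Phi$ over those vectors, with $\Phi$ as in the proof of Theorem 2.

By convexity, $\Phi\le P_r$ at the start of stage $r$, and by (8) this holds throughout the stage. If the stage contains a mistake, its last weight vector has $\Phi\le P_r-2M^2$, so

$$
P_{r+1}\le P_r-2M^2/t_{r+1}.
$$

Since $\sum_r1/t_r$ diverges, some stage contains no mistake. All weight vectors in that stage equal the average from which it started, so the average does not change. This vector classifies every example correctly under the fixed rule for ties. Every later stage therefore starts from the same vector and contains no mistake. ∎
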